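# Minimax Hellinger exponents for smooth log-concave and $s$-concave densities in dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study densities $f$ on $\mathbb R^d$, $d\ge 2$, that are log-concave, or $s$-concave with $-1/d<s<0$. After an affine normalisation, $f^\gamma$ is assumed to lie in a large enough ball of the Besov space $B^\alpha_{p,\infty}$, where $\gamma\ge1/2$, $p\ge2$ and $\alpha\ge 1/p$, $\alpha>0$. We determine the minimax rate for the squared Hellinger loss up to a logarithmic factor, and exactly on a large part of this range. In particular, when $d\ge3$, a bound on the normalised Fisher information improves the log-concave rate from $n^{-2/(d+1)}$ to $n^{-4/(d+4)}$. For Hölder log-concave densities, the latter exponent is reached precisely at smoothness $1-2/d$.

**MSC2020 subject classifications:** 62G07, 62C20.

**Keywords and phrases:** Besov classes, Fisher information, heavy tails, log-concavity, minimax rates.

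## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common density $f$ on $\mathbb R^d$. The difficulty of estimating $f$ over a class $\mathscr F$ is measured by
$$
\mathcal R(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E\big[h^2(f,\hat f)\big],\qquad h^2(f_1,f_2)=\frac12\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .
$$

Sart [Sar24] computed the order of this risk on the real line when $\sqrt f$ has Besov regularity and $f$ has polynomial tails. He found that a unimodality constraint then gives a rate that neither shape nor smoothness gives alone. In his setting, the gain disappears for compactly supported densities. We ask what smoothness is worth under the standard multivariate shape constraints, namely log-concavity and its heavy-tailed version, $s$-concavity [KM10, SW10].

Log-concavity alone is well understood. The rate is $n^{-4/5}$ when $d=1$ [DW16, KS16], and $n^{-2/(d+1)}$, up to logarithms, when $d\ge2$ [KS16, KDR19]. For $d\ge3$, this is slower than the rate $n^{-4/(d+4)}$ suggested by the two derivatives of a convex function. The loss is due to densities that jump to zero across a curved boundary. The same effect is known for the entropy of convex functions and for convex regression [GW17, HW16].

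Smoothness rules out such jumps, and so it should help. The closest result we know of is that of Feng, Guntuboyina, Kim and Samworth [FGKS21]. For $d=3$ and $\alpha$-Hölder log-concave densities with $1<\alpha\le3$, they bound the risk of the maximum likelihood estimator by $n^{-\min\{(\alpha+3)/(\alpha+7),\,4/7\}}$, up to logarithms. A benefit from combining log-concavity and smoothness has also been found in the estimation of a univariate score function [LFRXS25].

We obtain the minimax exponent in every dimension $d\ge2$, for Besov regularity with $p\ge2$, measured after an affine normalisation. Here are three consequences.

First, let $d\ge3$ and let $f$ be log-concave with bounded Fisher information. The rate is then exactly $n^{-4/(d+4)}$. The shape constraint alone gives the exponent $2/(d+1)$, and the bound on the information alone gives at best $2/(d+2)$. No heavy tail is involved in this gain.

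Second, let $f$ be log-concave and $\alpha$-Hölder. The exponent increases until $\alpha=1-2/d$, equals $4/(d+4)$ from there to $\alpha=2$, and is $(\alpha+2)/(\alpha+2+d)$ afterwards. When $d=3$, it is strictly larger than the exponent in the bound of [FGKS21] for every $\alpha>1$.

Third, for $s$-concave densities, three families of least favourable densities compete. One of them can only dominate when $d\ge5$. When $d\ge3$ and the tails are heavy enough, no amount of smoothness yields the rate $n^{-4/(d+4)}$.

Our estimators are obtained by selection among finite nets, and we make no computational claim. We do not treat $p<2$, and we do not identify the logarithmic factor when our upper bound has one.

The general result is in Section 2, the log-concave case in Section 3, and the proofs in Section 4. We assume $d\ge2$ and $n\ge2$ everywhere. The letters $c,C$ denote positive constants whose values may change, and $a\asymp b$ means $ca\le b\le Ca$. We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, and $v_\pm=\max\{\pm v,0\}$.

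## 2. Minimax rates under shape and smoothness assumptions

### 2.1. Shape constraint

Let $\theta\in[0,1)$ and $\sigma=\theta/d$. For $\theta>0$, let $\mathscr C_\theta$ be the set of densities $f$ such that $f^{-\sigma}:\mathbb R^d\to(0,\infty]$ is convex. These are the $s$-concave densities with $s=-\sigma$. Let $\mathscr C_0$ be the set of log-concave densities. We put
$$
\Phi(u)=(1+\sigma u)^{-1/\sigma}\ \text{ if }\theta>0,\qquad \Phi(u)=e^{-u}\ \text{ if }\theta=0 .
$$
For every $f\in\mathscr C_\theta$ and $t>0$, we may write $f=t\,\Phi(u)$ with $u$ convex and possibly infinite.

### 2.2. Tail condition

A smoothness bound is only informative once a scale is fixed, since a dilation makes the seminorms below arbitrarily small. We therefore set
$$
\mathscr C_\theta(M)=\{f\in\mathscr C_\theta,\ f(x)\le M\,\Phi(|x|)\text{ for all }x\}.
$$
When $\theta>0$, this gives $|\{f\ge t\}|\le Ct^{-\theta}$, so $\theta$ has the same meaning as in [Sar24].

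The condition is a normalisation: every bounded, upper semicontinuous $f\in\mathscr C_\theta$ has an affine image in $\mathscr C_\theta(M)$, with $M$ depending only on $d,\theta$. Indeed, place a mode at $0$. By John's theorem, we may arrange that $\{f\ge\Phi(1)f(0)\}$ lies in the unit ball and has volume at least $c$. Then $f(0)\le C$, and convexity gives $f(x)\le f(0)\Phi(|x|)$ for $|x|>1$. For log-concave densities, standardising the mean and covariance has the same effect, up to a fixed dilation [KS16].

For a class $\mathscr F$, we denote by $\mathscr F^{\rm aff}$ the set of images of its elements under all invertible affine maps. Our upper bounds hold on $\mathscr F^{\rm aff}$, so the normalising map need not be known.

### 2.3. Besov classes

For $\alpha>0$, let $r=\lfloor\alpha\rfloor+1$ and
$$
|g|_{\alpha,p}=\sup_{a\ne0}|a|^{-\alpha}\|\Delta_a^rg\|_p,\qquad \Delta^r_ag(x)=\sum_{i=0}^r(-1)^{r-i}\binom ri g(x+ia).
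$$
This is the seminorm of $B^\alpha_{p,\infty}(\mathbb R^d)$. The case $p=\infty$ corresponds to Hölder–Zygmund regularity. We study
$$
\mathscr S(R,M)=\{f\in\mathscr C_\theta(M),\ |f^\gamma|_{\alpha,p}\le R\}
$$
under the conditions
$$
\theta\in[0,1),\qquad \gamma\ge1/2,\qquad p\in[2,\infty],\qquad \alpha>0,\qquad \alpha\ge1/p. \tag{2.1}
$$
The choice $\gamma=1/2$ is that of [Sar24], while $\gamma=1$ puts the regularity on $f$ itself.

### 2.4. Minimax risk

Define
$$
\beta=\alpha-\frac1p,\qquad \kappa=\frac{1-\theta}{\gamma+\theta(\alpha/d-1/p)} .
$$
Under (2.1), we have $0<\kappa\le2$, and $\kappa<2$ if $\theta>0$. Let
$$
\nu_1=\frac{d-1}{2+2\kappa\beta},\qquad
\nu_2=\frac{d}{4+\kappa(\alpha-2)_+},\qquad
\nu_3=\frac{d+(d-1)(\alpha-2)}{4+(3+\kappa\beta)(\alpha-2)},
$$
where $\nu_3$ is replaced by $0$ when $\alpha\le2$. Finally, let $\nu=\max\{\nu_1,\nu_2,\nu_3\}$.

**Theorem 2.1.** *Assume (2.1) and let $R,M>0$. There are $c_1,c_2$, not depending on $n$, such that*
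$$
\mathcal R\big(\mathscr S(R,M)^{\rm aff}\big)\le c_1(\log n)^{c_2}\,n^{-1/(1+\nu)} .
$$
*One may take $c_2=0$ in each of the following cases:*

1. *$\theta>0$ and exactly one of $\nu_1,\nu_2,\nu_3$ equals $\nu$;*
2. *$\theta=0$, $\alpha\le2$ and $\nu_2>\nu_1$.*

The exponent cannot be improved:

**Theorem 2.2.** *Assume (2.1). There are $R_0,M_0,c>0$, depending only on $d,\theta,\gamma,p,\alpha$, such that for all $R\ge R_0$ and $M\ge M_0$,*
$$
\mathcal R\big(\mathscr S(R,M)\big)\ge c\,n^{-1/(1+\nu)} .
$$

Each $\nu_i$ comes from densities that fall to zero across a spherical shell.

- For $\nu_1$, the shell is as thin as the smoothness allows, and the perturbations are flat plates as thick as the shell.
- For $\nu_2$, the shell is thick, and the perturbations are small in every direction.
- For $\nu_3$, the shell is thin and the perturbations are small cubes inside it. Their amplitude is limited both by the smoothness and by the tangential curvature.

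For $\alpha>2$, a direct computation gives
$$
\nu_3>\nu_2\iff d-4>\kappa\,(\alpha+d-2-d/p). \tag{2.2}
$$
The third regime therefore requires $d\ge5$. It does occur: for $d=8$, $\alpha=4$, $p=\infty$, $\gamma=1/2$ and $\theta=3/4$, we get $(\nu_1,\nu_2,\nu_3)=(49/30,\ 7/4,\ 77/43)$.

At $\alpha=1/p$, jumps are allowed and the exponent is the familiar $2/(d+1)$. For $\theta>0$, we always have $\kappa\beta<d(1-\theta)/\theta$. Hence, if $d\ge3$ and $\theta\ge d^2/(d^2+d-2)$, then $\nu_1>d/4$ for every $\alpha$, and the rate stays slower than $n^{-4/(d+4)}$.

In our notation, the exponent in Theorem 3.2 of [Sar24] corresponds to $d=1$, $\gamma=1/2$ and $\nu=1/(2+\kappa(\alpha-1))$. Thus $\nu_2$ is its analogue for a constraint of order two. The other two regimes rely on the curvature of the level sets.

## 3. The log-concave case

When $\theta=0$, we have $\kappa=1/\gamma$. In the next two corollaries, $R$ and $M$ are large enough, and (2.2) shows that $\nu_3$ plays no role.

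**Corollary 3.1.** *Let $\theta=0$ and $\gamma=1/2$, and assume (2.1). Up to a logarithmic factor, the minimax risk on $\mathscr S(R,M)$, or on $\mathscr S(R,M)^{\rm aff}$, is of order*
$$
\begin{cases}
n^{-(2+4\beta)/(d+1+4\beta)}&\text{if }\beta\le 1/2-1/d,\\
n^{-4/(d+4)}&\text{if }\beta>1/2-1/d\text{ and }\alpha\le2,\\
n^{-2\alpha/(2\alpha+d)}&\text{if }\alpha>2.
\end{cases}
$$
*There is no logarithmic factor in the second case.*

**Corollary 3.2.** *Let $\theta=0$, $\gamma=1$ and $p=\infty$. The same statement holds with the rates*
$$
\begin{cases}
n^{-(2+2\alpha)/(d+1+2\alpha)}&\text{if }0<\alpha\le 1-2/d,\\
n^{-4/(d+4)}&\text{if }1-2/d<\alpha\le2,\\
n^{-(\alpha+2)/(\alpha+2+d)}&\text{if }\alpha>2.
\end{cases}
$$

Without the shape constraint, the exponent for an $\alpha$-Hölder density is at most $\alpha/(\alpha+d)$, by the construction of Birgé [Bir86] with bumps on a vanishing background. For $\alpha\ge2$, log-concavity thus replaces $\alpha$ by $\alpha+2$ in this formula.

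We next consider the Fisher information $\mathcal I(f)=4\int|\nabla\sqrt f|^2$, which is infinite if $\sqrt f\notin H^1(\mathbb R^d)$. Let
$$
\mathscr J(I,M)=\{f\in\mathscr C_0(M),\ \mathcal I(f)\le I\}.
$$
Here we also obtain the exact dependence on the radius.

**Theorem 3.3.** *Let $d\ge3$. There are $I_0,M_0$, depending only on $d$, such that for $M\ge M_0$ and $I_0\le I\le n^{2/(d+1)}$,*
$$
\mathcal R\big(\mathscr J(I,M)\big)\asymp\mathcal R\big(\mathscr J(I,M)^{\rm aff}\big)\asymp I^{(d-2)/(d+4)}\,n^{-4/(d+4)} .
$$
*The constants depend only on $d$ and $M$.*

At $I=n^{2/(d+1)}$, the right-hand side equals $n^{-2/(d+1)}$. The theorem therefore describes the whole passage from one rate to the other.

A single estimator achieves our upper bounds for any given countable set of parameter values (see Section 4.1.1). In particular, one estimator has risk $O(n^{-4/(d+4)})$ at every log-concave density with finite Fisher information.

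## 4. Proofs

Constants may depend on $d,\theta,\gamma,p,\alpha,M$. Those in Lemmas 1 to 5 do not depend on $R$.

### 4.1. Proof of Theorem 2.1

The first lemma reduces the problem to the construction of nets.

**Lemma 1.** *Let $\mathscr F\subset\mathscr C_\theta(M)$. Suppose that $\{\sqrt f,\ f\in\mathscr F\}$ is covered by at most $e^H$ balls of radius $\delta$ in $\mathbb L^2$. Then*
$$
\mathcal R(\mathscr F^{\rm aff})\le C\big[\delta^2+(H+\log n)/n\big].
$$

We divide the support of $f$ according to the value of $f$ and to the distance from a lower level set. Fix $L\ge3$ such that
$$
2^{r+1}\Phi(L)^\gamma\le\Phi(5/2)^\gamma. \tag{4.1}
$$
For $k\ge0$, put
$$
\lambda=k\log\frac{\Phi(1)}{\Phi(2)},\qquad t=\frac{M}{\Phi(1)}e^{-\lambda},
$$
and write $f=t\,\Phi(u)$. As $k$ varies, the sets $\{1\le u<2\}$ partition $\{f>0\}$.

Let $K$ be the closure of $\{u\le L\}$. The tail condition gives $K\subset B(0,\rho)$, where $\rho=Ce^{\sigma\lambda}$ if $\theta>0$ and $\rho=C(1+\lambda)$ if $\theta=0$. For $x\in K$, let $D_K(x)$ be the distance from $x$ to the complement of $K$. For $j\ge1$, put $T=\rho2^{-j}$ and
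$$
\Omega_{k,j}(f)=\{x,\ 1\le u(x)<2,\ T<D_K(x)\le2T\}.
$$
These sets partition $\{f>0\}$ up to a null set. We attach to $(k,j)$ the following numbers, which do not depend on $f$:
$$
V=\rho^{d-1}T,\qquad J=(\rho/T)^{(d-1)/2},\qquad b=RT^\alpha t^{-\gamma}V^{-1/p},\qquad \mu=tV\min\{1,b^2\}.
$$
A *patch* is a pair $(U,g)$, where $U$ is a Borel set and $g\in\mathbb L^2(U)$. The next lemma is the main step.

**Lemma 2.** *Let $k\ge0$, $j\ge1$, $\varepsilon\in(0,1]$ and $\ell=(\max\{1,b\}/\varepsilon)^{1/\alpha}$. There is a finite family of patches, whose cardinality has logarithm at most*
$$
C\min\big\{J\varepsilon^{-d/2},\ J\ell\,\varepsilon^{-(d-1)/2},\ J^2\ell^d\big\}, \tag{4.2}
$$
*such that for each $f\in\mathscr S(R,M)$, one of them satisfies*
$$
\Omega_{k,j}(f)\subset U,\qquad \int_U(\sqrt f-g)^2\le C\varepsilon^2\mu .
$$
*Moreover, $\int_{\Omega_{k,j}(f)}f\le C\mu$.*

Patches are assembled as follows. We retain finitely many pairs $(k,j)$, and choose an accuracy $\varepsilon$ and a patch for each. At a point $x$, we use the first patch whose set contains $x$, and the value $0$ if there is none. This gives a net as in Lemma 1, where $H$ is the sum of (4.2) over the retained pairs, and
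$$
\delta^2\le C\sum_{\text{retained}}\varepsilon^2\mu+C\sum_{\text{discarded}}\mu . \tag{4.3}
$$

To optimise these choices, we pass to logarithmic coordinates:
$$
y=j\log2,\qquad \varepsilon=e^{-2z},\qquad \alpha v=(1-\theta)\lambda/\kappa-\beta y. \tag{4.4}
$$
For $P=(v,y,z)\in\Gamma=\mathbb R\times[0,\infty)^2$, let $\zeta=v_++2z/\alpha$ and
$$
\begin{aligned}
\mathcal N(P)&=\min\{z,\zeta\}+(d-1)\min\{y/2+z,\ y+\zeta\},\\
\mathcal E(P)&=\kappa\alpha v_++(2-\kappa)\alpha v_-+(1+\kappa\beta)y+4z .
\end{aligned}
$$
When $\theta>0$, we have $b\asymp e^{\alpha v}$, $\ell\asymp e^\zeta$ and $tV\asymp e^{-(1-\theta)\lambda-y}$. When $\theta=0$, the same relations hold up to powers of $1+\lambda$. Note also that $y+\zeta<y/2+z$ implies $\zeta<z$, so $\mathcal N$ is the minimum of the three exponents in (4.2). It follows that
$$
\varepsilon^2\mu\le Ge^{-\mathcal E(P)},\qquad (4.2)\le Ge^{\mathcal N(P)}, \tag{4.5}
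$$
where $G=C$ if $\theta>0$ and $G=C(1+\lambda)^C$ if $\theta=0$.

Let $\tau=(1-2/\alpha)_+$ and define
$$
P_1=(0,1,0),\qquad P_2=(\tau,0,1),\qquad P_3=(0,2\tau,1).
$$
The last point is used only when $\alpha>2$.

**Lemma 3.** *We have $\mathcal N(P_i)=\nu_i\mathcal E(P_i)$, and $\mathcal N\le\nu\mathcal E$ on $\Gamma$. In case 1 of the theorem, there are $c>0$ and $P^*=(v^*,y^*,z^*)$ with $\mathcal E(P^*)=1$ such that*
$$
\mathcal N(P)\le\nu\mathcal E(P)-c\,|P-\mathcal E(P)P^*|\qquad\text{for all }P\in\Gamma. \tag{4.6}
$$

Set $\Lambda=(\log n)/(1+\nu)$. Since $\mu\le tV$, the pairs with $k+j\ge C_1\Lambda$ satisfy $\sum\mu\le Ce^{-\Lambda}$ if $C_1$ is large. We discard them. Among the remaining $O(\Lambda^2)$ pairs, we discard those with $\mathcal E(v,y,0)>\Lambda$. For the others, we choose $z\ge0$ such that $\mathcal E(P)=\Lambda$. By (4.3), (4.5) and Lemma 3,
$$
\delta^2\le C(\log n)^Ce^{-\Lambda},\qquad H\le C(\log n)^Ce^{\nu\Lambda}.
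$$
Lemma 1 gives the first claim.

Consider now case 1. Put $\Delta=|(v,y)-\Lambda(v^*,y^*)|$ and fix a small $\eta_0>0$. We discard $(k,j)$ if $\mathcal E(v,y,0)>\Lambda+\eta_0\Delta$. Otherwise, we choose $z\ge0$ such that $\mathcal E(P)=\Lambda+\eta_0\Delta$. As $0<\kappa<2$, we have $\mathcal E(P)\ge c|P|$, so finitely many pairs are retained. For those, (4.6) gives
$$
\mathcal N(P)\le\nu\Lambda+\nu\eta_0\Delta-c(1-\eta_0|P^*|)\Delta\le\nu\Lambda-c\Delta/2 .
$$
The points $(v,y)$ are distinct points of a fixed lattice of the plane. The sums of $e^{-\eta_0\Delta}$ and $e^{-c\Delta/2}$ are therefore bounded uniformly in $\Lambda$. We obtain $\delta^2\le Ce^{-\Lambda}$ and $H\le Ce^{\nu\Lambda}$, and conclude with Lemma 1.

In case 2, we use that $\mathscr C_0(M)\subset\mathscr C_{\theta'}(M)$ for all $\theta'>0$. For small $\theta'$, we still have $\nu_1<\nu_2=d/4$, and case 1 applies. □

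#### 4.1.1. Proof of Lemma 1

We use the following consequence of [Bir06]. Given countably many densities $g$ with weights $\pi_g>0$ such that $\sum\pi_g\le1$, there is an estimator satisfying, for every $f$,
$$
\mathbb E\big[h^2(f,\hat f)\big]\le C\inf_g\Big\{h^2(f,g)+\frac{1+\log(1/\pi_g)}n\Big\}. \tag{4.7}
$$
After doubling $\delta$, we may assume that the centres of the net are square roots of elements of $\mathscr F$. We may also assume $n\ge2(d+1)$.

Write $X_i=S_0(Y_i)$, where $S_0$ is affine and $Y_i$ has density $f\in\mathscr F$. Let $S$ be the affine map sending the vertices of the standard simplex to $Y_1,\dots,Y_{d+1}$. The map $S_0S$ is observed. Given the first $d+1$ observations, the variables $(S_0S)^{-1}(X_i)$, $i>d+1$, have density $f_S=|\det S|\,f\circ S$. By affine invariance of $h$, it suffices to estimate $f_S$.

The density $f$ is bounded, and $\mathbb P(|Y_1|>x)\le Cx^{-c}$. Moreover, $|\det S|$ is the product of the distances from each $Y_i$, $2\le i\le d+1$, to the affine hull of its predecessors. Hence, for some constant $B$ and with probability at least $1-C/n$, the coefficients of $S$ are bounded by $n^B$ and $|\det S|\ge n^{-B}$.

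On this event, round $S$ to a map $S'$ on a grid of mesh $n^{-B'}$. By taking $B'$ large, we make $S''=S'S^{-1}$ as close to the identity as any prescribed negative power of $n$. We have
$$
2h^2(f_S,f_{S'})\le\|f-f_{S''}\|_1\le C/n .
$$
To see the last bound, take a ball of radius $n^C$ outside which $f$ has mass at most $1/n$. Suppose that $S''$ moves the points of this ball by at most $a\le1$. Then $f(x)$ and $f(S''x)$ can lie on different sides of a level only if $x$ is within $a$ of the boundary of the corresponding convex level set. Such points of the ball have measure at most $Cn^{C(d-1)}a$. We integrate over the levels in $[0,M]$ and take $B'$ large.

It remains to apply (4.7), with equal weights, to the at most $e^Hn^C$ densities $g_{S'}$, where $\sqrt g$ runs through the net. □

For a sequence of classes, we multiply the weights attached to the $i$-th class by $2^{-i}$. This gives the simultaneous statement at the end of Section 3.

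#### 4.1.2. Proof of Lemma 2: preliminary results

We use three known results.

**(B)** [Bro76] For $\varepsilon\le1$, the compact convex subsets of the unit ball of $\mathbb R^d$ have $\varepsilon$-entropy at most $C\varepsilon^{-(d-1)/2}$ in Hausdorff distance. Uniformly bounded and uniformly Lipschitz convex functions on $[0,1]^m$ have $\varepsilon$-entropy at most $C\varepsilon^{-m/2}$ in supremum norm.

**(K)** [BS88, Chapter 5, Theorem 4.12] If $w\in\mathbb L^p(\mathbb R^d)$ and $a>0$, there is $w_a$ such that
$$
\|w-w_a\|_p+a^r\|D^rw_a\|_p\le C|w|_{\alpha,p}\,a^\alpha .
$$
Here $D^r$ collects all partial derivatives of order $r$.

**(N)** [NN94, Chapter 2] The interior of any convex body $K'\subset\mathbb R^d$ carries a self-concordant barrier $F$, with positive definite Hessian, having the following properties. Write $\|a\|_x^2=\langle\nabla^2F(x)a,a\rangle$ and $E_x=\{x',\ \|x'-x\|_x<1\}$. Then $E_x\subset K'$. If $\|x'-x\|_x\le q<1$, then
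$$
(1-q)\|\cdot\|_x\le\|\cdot\|_{x'}\le(1-q)^{-1}\|\cdot\|_x .
$$
Finally, $\langle\nabla F(x),x'-x\rangle\le C_d$ for all $x'\in K'$, where $C_d$ depends only on $d$.

Below, ellipsoids are dilated about their centres. The count in the next lemma is known for Macbeath regions, see [AFM17]. We give a short proof of the version we need.

**Lemma 4.** *Let $K'\subset B(0,\rho)$ be a convex body, $T\le\rho$, $\eta\in(0,1/2)$ and $\Sigma=\{T/2\le D_{K'}\le2T\}$. There are at most $C_\eta J$ open ellipsoids $E_i\subset K'$, centred in $\Sigma$, such that the $\eta E_i$ cover $\Sigma$ and no point lies in more than $C_\eta$ of the $\frac12E_i$. The same holds with at most $C_\eta J^2$ balls of radius $T/2$. In both cases, the $\frac12E_i$ lie in $\Sigma'=\{T/4\le D_{K'}\le3T\}$, and $|\Sigma'|\le CV$.*

*Proof.* The function $D_{K'}$ is concave and non-negative on $K'$. If an ellipsoid $E\subset K'$ has centre $x$, then $D_{K'}$ lies between $\frac12D_{K'}(x)$ and $\frac32D_{K'}(x)$ on $\frac12E$. This gives the inclusion in $\Sigma'$. The volume of $\Sigma'$ is at most $3T$ times the surface area of $K'$, and so at most $CV$.

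For the balls, we take as centres a maximal $\eta T/2$-separated subset of $\Sigma$, and note that $V/T^d=J^2$.

For the ellipsoids, we take a maximal family of points $x_i\in\Sigma$ such that the $\frac\eta4E_{x_i}$ are disjoint, and put $E_i=E_{x_i}$. If $x\in\Sigma$, then $\frac\eta4E_x$ meets some $\frac\eta4E_i$. Comparing the norms at a common point gives
$$
\|x-x_i\|_{x_i}\le\tfrac\eta4+\tfrac\eta4(1-\tfrac\eta4)^{-2}<\eta .
$$
If $x\in\frac12E_i$, then $\frac\eta4E_i\subset2E_x$ and $|\frac\eta4E_i|\ge(\eta/8)^d|E_x|$. This bounds the overlap.

The integral of $(\det\nabla^2F)^{1/2}$ over each $\frac\eta4E_i$ is at least $c_\eta$. The map $\nabla F$ is injective, and the last property in (N) gives $|\nabla F|\le4C_d/T$ on $\Sigma'$. By the Cauchy–Schwarz inequality and a change of variables, the number of ellipsoids is at most
$$
C_\eta\int_{\Sigma'}(\det\nabla^2F)^{1/2}\le C_\eta|\Sigma'|^{1/2}\,|\nabla F(\Sigma')|^{1/2}\le C_\eta(VT^{-d})^{1/2}=C_\eta J.\qquad\square
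$$

#### 4.1.3. Proof of Lemma 2

We describe a patch by successive finite choices, and call *cost* the logarithm of the number of possibilities. We include the empty patch, and may thus assume that $\Omega=\Omega_{k,j}(f)$ is not empty. Put
$$
w=(f/t)^\gamma=\Phi(u)^\gamma,\qquad V'=V\min\{1,b^2\}.
$$
Then $|w|_{\alpha,p}\le Rt^{-\gamma}$, and $w\in\mathbb L^p$ since $f$ is bounded and $\gamma p\ge1$.

*Step 1: the boxes.* By (B), at cost $CJ$ we choose a convex body $K''\subset B(0,\rho)$ within Hausdorff distance $T/4$ of $K$. Let $K'=\{D_{K''}\ge T/4\}$. Comparing support functions shows that $K'\subset K$, that $D_K\le D_{K'}+T/2$ on $K'$, and that $\Omega\subset\Sigma$.

We apply Lemma 4 with $\eta=1/(8L\sqrt d)$, using either of its two families. Let $Q_i$ be the box circumscribed about $\eta E_i$ along its axes. It lies in $\frac12E_i$. The shortest semi-axis of $E_i$ is at most $2T$, so the shortest side of $Q_i$ is at most $T$.

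Call $Q_i$ *active* if it meets $\Omega$, and let $U$ be the union of the active boxes. Specifying them costs $CJ$ for the ellipsoids and $CJ^2$ for the balls.

The convex function $u_+$ takes values in $[0,L]$ on $E_i$. It is therefore $2L$-Lipschitz on $\frac12E_i$ for the norm defined by $E_i$, and oscillates by at most $1/2$ on $Q_i$. On an active box we thus have $1/2\le u\le5/2$. Moreover, $u$ is $C$-Lipschitz once the box is mapped affinely onto $[0,1]^d$.

*Step 2: the volume of $U$.* We have $|U|\le|\Sigma'|\le CV$. Let $x\in U$. As $D_K(x)\le4T$, there is a unit vector $e$ such that $\langle e,x'-x\rangle\le4T$ for all $x'\in K$.

A fixed proportion of the vectors $a\in B(0,8T)$ satisfy $\langle e,a\rangle>4T$. For those, the points $x+a,\dots,x+ra$ are outside $K$, and (4.1) gives $|\Delta_a^rw(x)|\ge\frac12\Phi(5/2)^\gamma$. Averaging over $a$ and using Hölder's inequality,
$$
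|U|\le C\sup_{|a|\le8T}\int_U|\Delta^r_aw|^2\le CV^{1-2/p}(Rt^{-\gamma}T^\alpha)^2=CVb^2 .
$$
Hence $|U|\le CV'$, which proves $\int_\Omega f\le C\mu$.

Let $\|\cdot\|_*^2$ denote the sum of the squared $\mathbb L^2$ norms over the active boxes. On these boxes, $w$ stays in a fixed compact subinterval of $(0,\infty)$, and $\sqrt f=\sqrt t\,w^{1/(2\gamma)}$. It is therefore enough to approximate $w$ within $C\varepsilon\sqrt{V'}$ for $\|\cdot\|_*$. We then truncate the approximation to that interval, and use the first active box containing each point.

By (K), the bounded overlap and Hölder's inequality, for every $q\ge1$ and $a=T/q$,
$$
\|w-w_a\|_*+a^r\|D^rw_a\|_*\le C\sqrt V\,b\,q^{-\alpha}=C\sqrt{V'}\max\{1,b\}\,q^{-\alpha}. \tag{4.8}
$$
The right-hand side equals $C\varepsilon\sqrt{V'}$ when $q=\ell$. The next three steps give the three terms of (4.2).

*Step 3: convexity in all directions.* We use the ellipsoids. On each active box, (B) describes $u$, and hence $w$, uniformly within $C\varepsilon$ at cost $C\varepsilon^{-d/2}$. The total cost is $CJ\varepsilon^{-d/2}$.

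*Step 4: smoothness in one direction, convexity in the others.* We use the ellipsoids again. Identify an active box with $[0,1]\times[0,1]^{d-1}$, the first coordinate running along the shortest side. In these coordinates, $u$ is convex and Lipschitz, while $\Phi^\gamma$ is smooth and decreasing on $[1/2,5/2]$. Hence
$$
w\Big(\frac{x+x'}2\Big)\ge\Phi^\gamma\Big(\frac{u(x)+u(x')}2\Big)\ge\frac{w(x)+w(x')}2-C|x-x'|^2 .
$$
So $C|x|^2-w(x)$ is convex, bounded and Lipschitz.

Cut the first side into $q=\lceil\ell\rceil$ equal intervals. Let $\Pi$ be the orthogonal projection onto the functions that are, on each slab, polynomials of degree less than $r$ in the first coordinate. Taylor's formula in that coordinate, applied to $w_a$, together with (4.8), gives $\|w-\Pi w\|_*\le C\varepsilon\sqrt{V'}$.

On the slab with index $l\in\{0,\dots,q-1\}$, the function $\Pi w$ is a combination, with bounded coefficients, of the moments
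$$
\xi\mapsto\int_0^1s^i\,w\Big(\frac{l+s}q,\xi\Big)\,ds,\qquad 0\le i<r .
$$
The weights $s^i$ are non-negative. Each moment is therefore a fixed quadratic function minus a bounded Lipschitz convex function of $\xi\in[0,1]^{d-1}$. By (B), it is described uniformly within $\varepsilon$ at cost $C\varepsilon^{-(d-1)/2}$. The total cost is $CJ\ell\,\varepsilon^{-(d-1)/2}$.

*Step 5: smoothness in all directions.* We use the balls, so the $Q_i$ are cubes. Divide each active cube into $2^{ld}$ equal subcubes. Let $\Pi_l$ be the projection onto piecewise polynomials of degree less than $r$, and put $\Pi_{-1}=0$. The Bramble–Hilbert lemma and (4.8) give
$$
\|w-\Pi_lw\|_*\le C\sqrt{V'}\max\{1,b\}2^{-l\alpha}.
$$
This also holds for $l=-1$, by Step 2.

Let $l_0=\lceil\log_2\ell\rceil$. For $0\le l\le l_0$, the increment $\Pi_lw-\Pi_{l-1}w$ lies in a ball of radius $C\varepsilon\sqrt{V'}2^{\alpha(l_0-l)}$, in a space of dimension at most $CJ^22^{ld}$. We describe it within $\varepsilon\sqrt{V'}2^{-(l_0-l)}$ at cost $CJ^22^{ld}(1+l_0-l)$. Summing over $l$, the error is at most $C\varepsilon\sqrt{V'}$ and the cost at most $CJ^2\ell^d$.

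In each case, the cost of Step 1 is absorbed. We keep the cheapest of the three constructions. □

#### 4.1.4. Proof of Lemma 3

The values at the $P_i$ follow by substitution. If $v<0$, replacing $v$ by $0$ leaves $\mathcal N$ unchanged and decreases $\mathcal E$ by $(2-\kappa)\alpha|v|$. We may therefore assume $v\ge0$. Put $P_0=(1,0,0)$, at which $\mathcal N=0$.

If $\alpha\le2$, then $\zeta\ge z$. Both functions are linear on the octant, which is generated by $P_0,P_1,P_2$.

If $\alpha>2$, the planes $v=\tau z$ and $v+y/2=\tau z$ cut the octant into three cones on which both functions are linear. These cones are generated by
$$
(P_0,P_1,P_2),\qquad(P_1,P_2,P_3),\qquad(P_2,P_3,P_4),
$$
where $P_4=(0,0,1)$. We have $\mathcal N(P_4)/\mathcal E(P_4)=d/(2\alpha)\le\nu_2$, with strict inequality if $\kappa<2$. In both cases, this proves $\mathcal N\le\nu\mathcal E$.

In case 1 of the theorem, $\kappa<2$, and equality holds on a single ray. Let $P^*$ be the point of this ray with $\mathcal E(P^*)=1$. The set $\{\mathcal E=1\}$ is a finite union of polytopes. On each of them, $\nu-\mathcal N$ is affine and positive except at $P^*$. Writing $P$ as a convex combination of vertices gives $\nu-\mathcal N(P)\ge c|P-P^*|$ on this set. Homogeneity yields (4.6). □

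### 4.2. Proof of Theorem 2.2

Let
$$
f_0(x)=(1+|x|^2)^{-1/(2\sigma)}\ \text{ if }\theta>0,\qquad f_0(x)=e^{-\sqrt{1+|x|^2}}\ \text{ if }\theta=0 .
$$
In this section, $\rho$ and $T$ are free parameters and $t$ is the value of $f_0$ on the sphere of radius $\rho$. We put $V=\rho^{d-1}T$, and $\rho_*=\rho$ if $\theta>0$, $\rho_*=1$ if $\theta=0$.

**Lemma 5.** *There are $\rho_0\ge1$, $c_0\in(0,1)$ and $M_0$ with the following property. Let $\rho\ge\rho_0$ and $0<T\le c_0\rho_*$, and let $1\le m_1\le m$ be integers. Put*
$$
N=(\rho/T)^{(d-1)/2}m_1m^{d-1},\qquad s=\min\{T/m_1,\ \sqrt{\rho T}/m\}.
$$
*There is a finite set $\mathscr G\subset\mathscr C_\theta(M_0)$ whose elements satisfy*
$$
|f^\gamma|_{\alpha,p}\le C\big[1+t^\gamma V^{1/p}(T^{-\alpha}+m^{-2}s^{-\alpha})\big], \tag{4.9}
$$
$$
\mathcal I(f)\le C\big[1+tV/T^2\big]. \tag{4.10}
$$
*If $nm^{-4}tV\le C_1N$, then $\mathcal R(\mathscr G)\ge cm^{-4}tV$, where $c$ also depends on $C_1$.*

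Choose $i$ such that $\nu_i=\nu$. Let $P=(v,y,z)$ be the multiple of $P_i$ for which $\mathcal E(P)+\mathcal N(P)=\log n$. Then $e^{-\mathcal E(P)}=n^{-1/(1+\nu)}$. For each of the three points, we have
$$
v\ge0,\qquad y/2+z\le y+\zeta. \tag{4.11}
$$

Define $\lambda\ge0$ by (4.4). If $\theta>0$, take $\rho=\rho_0e^{\sigma\lambda}$. If $\theta=0$, take $\rho\ge\rho_0$ such that $t\rho^{d-1}$ equals $e^{-\lambda}$ times its value at $\rho_0$. In both cases, set
$$
T=c_0\rho_*e^{-y},\qquad m=\lceil e^z\rceil,\qquad m_1=\lceil e^{\min\{z,\zeta\}}\rceil .
$$
Then $tV\asymp e^{-(1-\theta)\lambda-y}$, $t\le Ce^{-\lambda}$ and $T\asymp e^{\sigma\lambda-y}$. Since $\gamma\ge1/p$,
$$
t^\gamma V^{1/p}T^{-\alpha}=t^{\gamma-1/p}(tV)^{1/p}T^{-\alpha}\le Ce^{-\alpha v}.
$$
By (4.11), $s\ge cTe^{-\zeta}$, so that $m^{-2}(T/s)^\alpha\le Ce^{\alpha v}$. The right-hand side of (4.9) is thus at most a constant $R_0$.

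Moreover, $m^{-4}tV\asymp e^{-\mathcal E(P)}$, and (4.11) gives
$$
N\ge ce^{\mathcal N(P)}=c\,ne^{-\mathcal E(P)}.
$$
Lemma 5 now yields $\mathcal R(\mathscr S(R_0,M_0))\ge ce^{-\mathcal E(P)}$. □

*Proof of Lemma 5.* We cut off $f_0$ smoothly, and then perturb it inside the transition layer.

*Step 1: the central density.* Let $\Psi=0$ on $(-\infty,0]$, $\Psi=\infty$ on $[3,\infty)$, and
$$
\Psi(q)=\int_0^q(q-a)\,e^{-1/a}(3-a)^{-3}\,da\qquad\text{for }0<q<3 .
$$
This function is convex and non-decreasing, and $\Psi',\Psi''\ge c$ on $[1,2]$. Near $3$, it is at least $c/(3-q)$, and its derivatives are bounded by powers of $1/(3-q)$. Every positive power of $e^{-\Psi}$ is therefore smooth on $\mathbb R$.

Put
$$
q(x)=\frac{|x|^2-\rho^2}{\rho T},\qquad f_*=Z^{-1}f_0\,e^{-\Psi(q)},
$$
where the normalising constant satisfies $Z\asymp1$. If $\theta=0$, then $f_*$ is log-concave. If $\theta>0$, then $f_*^{-\sigma}$ is a product of positive, convex, non-decreasing functions of $|x|$, and is thus convex. So $f_*\in\mathscr C_\theta$.

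Write $-\log f_0=W(q)$. On $[0,3]$, we have $W'\ge0$ and $|W^{(i)}|\le C_i(T/\rho_*)^i$ for $i\ge1$. For $c_0$ small, the first two derivatives of $W+\Psi$ are therefore at least $c$ on $[1,2]$.

*Step 2: the plates.* Let $\rho_1^2=\rho^2+\frac32\rho T$. To a unit vector $e$ we attach the plate formed by the points
$$
(\rho_1+c_1T\xi_1)\,e+c_1\sqrt{\rho T}\,\xi',\qquad(\xi_1,\xi')\in[-1,1]\times[-1,1]^{d-1},
$$
where $\xi'$ is read in an orthonormal basis of $e^\perp$. On this plate,
$$
q=\tfrac32+2c_1(\rho_1/\rho)\xi_1+c_1^2(T/\rho)\xi_1^2+c_1^2|\xi'|^2 .
$$
For $c_1$ small, $q\in[1,2]$ and $\partial q/\partial\xi_1\ge c_1$. Thus $f_*/t\asymp1$ on the plate, and its derivatives in $\xi$ are bounded. Furthermore,
$$
\nabla_\xi^2(-\log f_*)=(W+\Psi)''\,\nabla_\xi q\,\nabla_\xi q^{\top}+(W+\Psi)'\,\nabla^2_\xi q\ \ge\ c\,\mathrm{Id}. \tag{4.12}
$$
Indeed, the second term controls the $\xi'$ directions, and the first then controls the remaining one.

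Taking the vectors $e$ in a maximal $C\sqrt{T/\rho}$-separated set, we get disjoint plates. Their number is of order $(\rho/T)^{(d-1)/2}$ and their total volume is of order $V$.

*Step 3: the perturbations.* Cut each plate into $m_1$ equal parts along $e$, and into $m$ equal parts along each other axis. This gives $N'\asymp N$ boxes, whose sides are at least $cs$.

Fix a non-zero smooth function with zero integral and compact support in $(0,1)^d$. Let $\varphi_i$ be its affine copy on the $i$-th box. With $\varepsilon=c_2m^{-2}$, let $\mathscr G$ consist of the functions
$$
f_\omega=f_*+\varepsilon t\sum_{i=1}^{N'}\omega_i\varphi_i,\qquad\omega\in\{0,1\}^{N'} .
$$
In the coordinates $\xi$, the $C^2$ norm of $(f_\omega-f_*)/t$ is at most $Cc_2$. For $c_2$ small, $f_\omega$ is therefore a density with $f_*/2\le f_\omega\le2f_*$, and by (4.12) it is log-concave on each plate. It coincides with $f_*$ outside compact subsets of the interiors of the plates. As convexity is a local property, $f_\omega\in\mathscr C_\theta(M_0)$ for some constant $M_0$.

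*Step 4: smoothness.* The function $f_\omega^\gamma-f_*^\gamma$ is supported on a set of volume at most $CV$. Its derivatives of order $i\le r$ are at most $C\varepsilon t^\gamma s^{-i}$. Hence
$$
\|\Delta_a^r(f_\omega^\gamma-f_*^\gamma)\|_p\le C\varepsilon t^\gamma V^{1/p}\min\{1,|a|/s\}^r\le C\varepsilon t^\gamma V^{1/p}(|a|/s)^\alpha .
$$

We turn to $f_*^\gamma$. Since $\gamma p\ge1$, the function $f_0^\gamma$ and its derivatives are in $\mathbb L^p$. This settles the case $|a|\ge1$.

For $|a|<1$, let $A$ be the set of $x$ such that the segment $[x,x+ra]$ meets the shell $\{\rho\le|x'|\le\rho+2T\}$. Outside $A$, the difference $\Delta_a^rf_*^\gamma$ equals either $0$ or $Z^{-\gamma}\Delta_a^rf_0^\gamma$. This contributes at most $C|a|^r$.

For $\rho_0$ large, $|A|\le CV(1+|a|/T)$. Along the segments issued from $A$, the derivatives of order $i\le r$ of $f_*^\gamma$ are at most $Ct^\gamma T^{-i}$. The contribution of $A$ is thus at most
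$$
Ct^\gamma V^{1/p}(1+|a|/T)^{1/p}\min\{1,|a|/T\}^r\le Ct^\gamma V^{1/p}(|a|/T)^\alpha,
$$
because $1/p\le\alpha<r$. This proves (4.9).

On the shell, $|\nabla\sqrt{f_\omega}|\le C\sqrt t\,(1+\varepsilon m)/T\le C\sqrt t/T$. Together with $\int|\nabla\sqrt{f_0}|^2<\infty$, this proves (4.10).

*Step 5: the risk.* The Hellinger loss is additive over the boxes. Changing one coordinate of $\omega$ modifies $f_\omega$ on one box only, by a squared Hellinger distance of order $\varepsilon^2tV/N$. This is at most $C/n$ by assumption, and at most $1/2$ if $c_2$ is small. The affinity between the corresponding product measures is therefore bounded from below. Assouad's lemma [Tsy09] gives $\mathcal R(\mathscr G)\ge c\varepsilon^2tV$. □

### 4.3. Proof of Theorem 3.3

We take $\theta=0$, $\gamma=1/2$, $p=2$ and $\alpha=1$. If $\mathcal I(f)\le I$, then $\|\Delta_a^2\sqrt f\|_2\le\sqrt I\,|a|$. Lemma 2 thus applies with $R=\sqrt I$, and
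$$
J=2^{j(d-1)/2},\qquad\mu=\min\{tV,\ IT^2\}\le C(1+k)^d\min\{t2^{-j},\ I4^{-j}\}.
$$
Choose $\varepsilon=(J/(n\mu))^{2/(d+4)}$, and discard the pair $(k,j)$ if $\varepsilon>1$. Finitely many pairs are retained, and the discarded ones satisfy $\mu\le\varepsilon^2\mu$. For every pair,
$$
\varepsilon^2\mu=\frac{J\varepsilon^{-d/2}}n=\Big(\frac{J\mu^{d/4}}n\Big)^{4/(d+4)} .
$$
Lemma 1, (4.2) and (4.3) give
$$
\mathcal R\big(\mathscr J(I,M)^{\rm aff}\big)\le Cn^{-4/(d+4)}\sum_{k,j}\big(J\mu^{d/4}\big)^{4/(d+4)}+C\frac{\log n}n .
$$
Now
$$
J\mu^{d/4}\le C(1+k)^C\min\big\{t^{d/4}2^{j(d-2)/4},\ I^{d/4}2^{-j/2}\big\}.
$$
As $d\ge3$, the first term increases geometrically in $j$, while the second decreases geometrically. They are equal at $2^j=I/t$, with common value $t^{1/2}I^{(d-2)/4}$. Since $t$ decreases geometrically in $k$, the double sum is at most $CI^{(d-2)/(d+4)}$. This proves the upper bound.

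For the lower bound, we apply Lemma 5 with
$$
\rho=\rho_0,\qquad T=C_2/I,\qquad m_1=m=\big\lceil(nT^{(d+1)/2})^{1/(d+4)}\big\rceil .
$$
We choose first $C_2\ge1$ and then $I_0$ large, so that $T\le c_0$ and (4.10) gives $\mathcal I(f)\le I$.

Here $tV\asymp T$ and $N\asymp T^{-(d-1)/2}m^d$, so $nm^{-4}tV\le CN$. The assumption $I\le n^{2/(d+1)}$ ensures that $nT^{(d+1)/2}\ge1$. We conclude that
$$
\mathcal R\big(\mathscr J(I,M)\big)\ge cTm^{-4}\ge cI^{(d-2)/(d+4)}n^{-4/(d+4)}.\qquad\square
$$
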